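# Between Marginal and Conditional Validity: Optimal Adaptive Tolerance for Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution-free prediction set cannot cover every subgroup of mass at least $\delta$ and still improve on a trivial construction. Barber, Candès, Ramdas and Tibshirani asked whether the tolerance $\delta$ can instead adapt to the data distribution, being small for well-behaved laws and as large as one for degenerate ones. We show that it can, and we determine the optimal tolerance over Hölder laws under a prescribed polynomial rate of convergence to the conditional oracle. A single polynomial-time procedure is marginally valid for every law and meets the prescribed rates up to logarithms. Without knowing the smoothness $\beta\le1$, it has coverage at least $1-\alpha$, with no error term, on every measurable subgroup of mass at least $n^{-\kappa(\beta)}$. The exponent $\kappa(\beta)$ is explicit, and no equally efficient procedure improves it. For rate-optimal procedures the best tolerance is zero at $\beta=1$, is polynomially small for $1/2<\beta<1$, and tends to one for $\beta<1/2$. In dimension one the exponent is a staircase with infinitely many plateaus.

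**MSC2020 subject classifications:** Primary 62G15; secondary 62G08, 62C20.

## 1 Introduction

A conformal prediction set contains a new response with probability at least $1-\alpha$, whatever the law $P$ of the data. This probability averages over the covariate. A user who belongs to a subgroup $A$ would rather know that
$$
\mathbb P\{Y\in\widehat C_n(X)\mid X\in A\}\ge1-\alpha. \tag{1}
$$
No informative procedure satisfies (1) for all $P$ and all $A$ [13, 21]. Barber, Candès, Ramdas and Tibshirani [1] required it only for subgroups of mass at least $\delta$, which they call the *tolerance*. They proved that the resulting sets are no shorter than those obtained by a trivial adjustment of the marginal level. Their closing discussion asks whether one can guarantee an *adaptive* tolerance $\delta(P)$, which is low for well-behaved laws and reduces to marginal coverage for degenerate ones.

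This paper answers that question, with Hölder continuity of the conditional law as the meaning of "well-behaved". Any answer must involve efficiency, since the rule that returns $\mathbb R$ with probability $1-\alpha$, and the empty set otherwise, has tolerance zero. We therefore prescribe a rate $n^{-e(s)}$ at which the set must approach the conditional oracle when $P$ is $s$-Hölder, for each $s\in(0,1]$. The most demanding choice is the usual nonparametric exponent $e(s)=s/(2s+d)$. We then ask for the smallest worst-case tolerance over $\beta$-Hölder laws. It is
$$
\begin{cases}
0 & \text{if } e(1)\le\frac{\beta}{2\beta+d},\\[2pt]
n^{-\kappa(\beta)+o(1)} & \text{if } \frac{\beta}{2\beta+d}<e(1)<\frac{2\beta}{4\beta+d},\\[2pt]
1-o(1) & \text{if } e(1)>\frac{2\beta}{4\beta+d},
\end{cases} \tag{2}
$$
where $\kappa(\beta)$ is given by (4).

We begin with the construction. Thresholds are calibrated on dyadic cells, slightly above the nominal level. An independent fold then estimates even moments of the fine-scale variation of the realized conditional coverage, and the coarsest partition that passes these checks is returned. The procedure depends on the prescribed rates, but not on $\beta$ or on the Hölder constant.

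We then prove a matching lower bound. A rough law can undercover on a sparse collection of small cells while agreeing with a smoother law in many moments of its local fluctuations. An efficient procedure cannot widen its sets under the smoother law, so it cannot widen them under the rough one. The number of moments that agree is an integer, and this produces plateaus in $\kappa$. For example, with $d=1$ and rate-optimal sets, the optimal tolerance is $n^{-2/21+o(1)}$ for every $\beta\in[7/10,7/8]$.

Section 2 compares these results with earlier work. Sections 3 and 4 state the upper and lower bounds, and the appendices contain the proofs.

## 2 Related Work

One way around the impossibility of (1) is to restrict the subgroups. Barber et al. [1] treat classes of bounded VC dimension, and Gibbs, Cherian and Candès [7] treat finite-dimensional classes of covariate shifts. Those guarantees hold for every law. Here the subgroups are unrestricted, and the guarantee depends on the law.

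A second approach calibrates locally, on cells [13] or with kernel weights [8, 10]. Under smoothness, Min, Peng and Zou [18] bound the conditional coverage error of such methods after averaging over the sample. Conrad et al. [6] bound the coverage and length errors of the realized set by a multiple of $h^\beta+(nh^d)^{-1/2}$ at bandwidth $h$ and fixed confidence. Ohn [19] develops a minimax theory for conformal highest-density sets. We use the Hölder condition on the conditional CDF from [6], and our Lemma 6 is a cellwise form of their calibration argument.

A bound on the coverage error does not by itself give any tolerance below one, because it allows slight undercoverage on almost the whole space. Raising the level by the bound restores (1). That correction requires the smoothness to be known, and it forfeits faster rates at smoother laws.

The closest techniques come from adaptive confidence sets. Honest pointwise intervals cannot adapt to smoothness [16], whereas $L^2$ balls adapt over smoothness ranges of ratio two [3, 20]. Cai, Low and Ma [4] allow a confidence band for a regression function to miss on a small set and by a small relative mass. They choose the resolution by testing wavelet coefficients, and they also obtain a range of ratio two. The boundary $\beta=1/2$ in our rate-optimal example is the same phenomenon. Our contribution is the exact polynomial order of the tolerance inside that range, attained together with distribution-free marginal validity. We are not aware of a corresponding exponent for confidence bands.

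Several tools in the proofs are classical. The selection rule follows Lepski [14], and multiscale tests of regularity appear in [4, 5]. Unbiased estimation of even moments and lower bounds by moment matching go back to [15]; see [12] for their role in tolerant testing. Medians of $U$-statistics are studied in [11]. The change of measure in Appendix B is a higher-moment form of the constrained risk argument of [2].

## 3 Conformal Prediction with an Adaptive Tolerance

### 3.1 Setting and notation

**Data and tolerance.** Let $(X,Y)$ have law $P$ on $[0,1]^d\times\mathbb R$. The variable $Y$ is either the response or a fixed non-conformity score, such as an absolute residual. A procedure maps $n$ i.i.d. observations, and possibly independent randomization, measurably to sets $\widehat C_n(x)\subseteq\mathbb R$. The test pair $(X,Y)$ is independent of the sample, and $\alpha\in(0,1)$ is fixed. The tolerance of the procedure at $P$ is the supremum of the masses of undercovered subgroups:
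$$
\delta_n(P):=\sup\bigl\{P_X(A):\ P_X(A)>0,\ \mathbb P\{Y\in\widehat C_n(X)\mid X\in A\}<1-\alpha\bigr\},
$$
with $\sup\emptyset=0$. Thus $\delta_n(P)=0$ means conditional coverage at least $1-\alpha$ at almost every $x$. We write $F(y\mid x)$ for the conditional CDF and $|A|$ for Lebesgue measure.

**P1** $(\beta,L)$**.** The covariate has a density $p$ with $1/L\le p\le L$, each $F(\cdot\mid x)$ is continuous, and
$$
|p(x)-p(x')|+\sup_y|F(y\mid x)-F(y\mid x')|\le L\|x-x'\|_\infty^\beta\qquad\text{for all }x,x'.
$$

For $\beta\in(0,1]$ and $L\ge1$, let $\mathcal P(\beta,L)$ be the class of laws satisfying P1.

**Efficiency.** The conditional oracle is $C_P^\star(x):=(-\infty,q_P(x)]$, where $q_P(x)$ is the left $(1-\alpha)$-quantile of $F(\cdot\mid x)$. We measure the distance to it by
$$
R_n(P):=\mathbb P\{Y\in\widehat C_n(X)\,\triangle\,C_P^\star(X)\}.
$$
If the conditional density lies between two positive constants on the range of $Y$, this is equivalent to the expected length of the symmetric difference within that range.

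**A1.** The profile $e:[0,1]\to[0,\infty)$ is continuous and nondecreasing, and $0<e(s)\le s/(2s+d)$ for $s>0$.

A procedure is *$e$-efficient* if $\sup_{P\in\mathcal P(s,L)}R_n(P)\le n^{-e(s)+o(1)}$ for every $s\in(0,1]$ and $L\ge1$.

**The tolerance exponent.** Call $(s,a)$ *$\beta$-admissible* if $0<s\le1$ and $1-2e(s)<a<d\,e(s)/\beta$. For such a pair, put
$$
u:=as/d-e(s),\qquad v:=a-1+2e(s). \tag{3}
$$
Then $v>0$, and A1 gives $u\ge sv/d>0$. Define
$$
V(s,a):=\max_{m\in\{0,1,2,\dots\}}\min\{2mu,\ a/2-mv\},\qquad
\kappa(\beta):=\inf_{(s,a)\ \beta\text{-admissible}}V(s,a), \tag{4}
$$
with $\inf\emptyset=\infty$ and $n^{-\infty}=0$.

To interpret these quantities, divide the cube into $n^a$ cells and take the permitted error $n^{-e(s)}$ as the unit. An $s$-Hölder law varies by order $n^{-u}$ within a cell, and the sampling noise in a cell is of order $n^{v/2}$. Admissibility says that the cells are too small to be calibrated one by one, but large enough for a $\beta$-Hölder law to vary by more than one unit.

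**The procedure.** Set $\lambda:=(\log n)^2$, $M:=\lceil\log n\rceil$ and $B:=\lceil40\log n\rceil$. Split the sample into a calibration fold of size $\lceil n/2\rceil$ and $B$ validation blocks of size $n_0:=\lfloor n/(2B)\rfloor$. If $n<3$ or $n_0<2M$, return $\mathbb R$.

Let $\mathcal Q_l$ be the partition into $2^{ld}$ dyadic cubes, and put
$$
\varepsilon_l:=(2^{ld}/n)^{1/2},\qquad \sigma_l:=\lambda^4\varepsilon_l,\qquad
\mathcal J:=\{j\ge0:\ n^{-e(1)}\le\varepsilon_j<1\}.
$$
For $j\in\mathcal J$, let $s_j$ be the smallest solution of $n^{-e(s)}=\varepsilon_j$. Since $2^{jd}=n^{1-2e(s_j)}$, A1 gives
$$
2^{-js_j}\le\varepsilon_j. \tag{5}
$$

*Step 1: calibration.* For $j\in\mathcal J$ and $Q\in\mathcal Q_j$, let $n_Q$ count the calibration covariates in $Q$. If $2\sigma_j<\alpha$ and $n_Q\sigma_j^2\ge2\log n$, define $\widehat q_j$ on $Q$ as the left empirical $(1-\alpha+2\sigma_j)$-quantile of the corresponding responses. Otherwise set $\widehat q_j=+\infty$ on $Q$.

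*Step 2: validation.* Fix $j\in\mathcal J$. For each $l>j$ with $2^{ld}\le n^2$, and each $Q\in\mathcal Q_l$ with parent $Q^+\in\mathcal Q_{l-1}$, define
$$
\xi_Q(x,y):=\bigl\{2^{ld}\mathbf 1_Q(x)-2^{(l-1)d}\mathbf 1_{Q^+}(x)\bigr\}\bigl\{\mathbf 1_{\{y\le\widehat q_j(x)\}}-(1-\alpha)\bigr\}.
$$
Let $\widehat\vartheta_Q$ be a median of the $B$ block means of $\xi_Q$. For $1\le m\le M$, let $\widehat T_{l,m}$ be a median of the $B$ block $U$-statistics with kernel
$$
2^{-ld}\sum_{Q\in\mathcal Q_l}\prod_{i=1}^{2m}\xi_Q(x_i,y_i).
$$
Accept level $j$ if, for all these $l$, $Q$ and $m$,
$$
|\widehat\vartheta_Q|\le2\lambda\varepsilon_l,\qquad
\widehat T_{l,m}\le\lambda^{4m}b_{l,m},\qquad
b_{l,m}:=2^{-2mls_j}+2^{-ld/2}\varepsilon_l^{2m}. \tag{6}
$$

*Step 3: selection.* Return $\widehat C_n(x):=\{y:y\le\widehat q_{\hat\jmath}(x)\}$, where $\hat\jmath$ is the smallest accepted level. If no level is accepted, return $\mathbb R$.

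Each $U$-statistic is a normalized sum of elementary symmetric polynomials, so the procedure runs in time polynomial in $n$.

### 3.2 Main results

Throughout, constants and the phrase "for large $n$" may depend on $d$, $\alpha$, $e$ and the parameters of the class, but not on the law within the class.

**Theorem 1 (Marginal validity and efficiency).** *Suppose A1 holds. For every $n$ and every law $P$, the procedure satisfies $\mathbb P\{Y\in\widehat C_n(X)\}\ge1-\alpha$. For every $s\in(0,1]$ and $L\ge1$, and for large $n$,*
$$
\sup_{P\in\mathcal P(s,L)}R_n(P)\le C(\log n)^8\,n^{-e(s)}.
$$

**Theorem 2 (Adaptive tolerance).** *Suppose A1 holds, and let $\beta\in(0,1]$ and $L\ge1$. For large $n$, the same procedure satisfies*
$$
\sup_{P\in\mathcal P(\beta,L)}\delta_n(P)\le n^{-\kappa(\beta)}.
$$
*Moreover, under each such $P$ and with probability at least $1-2n^{-2}$ over the sample, the realized set has coverage at least $1-\alpha$ simultaneously on all non-null subgroups of mass at least $n^{-\kappa(\beta)}$.*

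The second assertion applies even to subgroups chosen after seeing the data.

**Proof outline.** Calibration leaves a coverage surplus of order $\sigma_j$ on average in each cell. A subgroup is undercovered only if the fine-scale fluctuations of the coverage outweigh this surplus. At the scale with $n^a$ cells, acceptance bounds the $2m$-th moment of these fluctuations, in units of $\varepsilon_j$, by $n^{-2mu}+n^{-a/2+mv}$, up to powers of $\lambda$. The first term is the variation that must be tolerated to remain efficient at smoothness $s_j$. The second is the estimation error. A Markov-type inequality converts the moment bound into a bound on the mass of an undercovered subgroup. The best $m$ and the worst scale give (4).

## 4 Limits of Adaptive Tolerance

### 4.1 Main results

The next theorem applies to all procedures, including randomized ones and those whose sets are not intervals. It does not assume marginal validity.

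**Theorem 3 (Tolerance lower bound).** *Suppose A1 holds, let $\beta\in(0,1]$, and consider any $e$-efficient procedure. If $\kappa(\beta)<\infty$, then*
$$
\sup_{P\in\mathcal P(\beta,1)}\delta_n(P)\ge n^{-\kappa(\beta)-o(1)}.
$$
*If $e(1)>2\beta/(4\beta+d)$, this supremum tends to one.*

Theorems 1–3 and Lemma 10 give the following summary.

**Corollary 4 (Three regimes).** *Under A1, the smallest worst-case tolerance of an $e$-efficient procedure over $\mathcal P(\beta,L)$ is, for large $n$, given by (2). In the middle regime $0<\kappa(\beta)\le1/2$. The procedure of Section 3 attains it for all $\beta$ and $L$.*

**Proof outline.** We perturb a uniform conditional law independently on $n^a$ cells. Under one prior, all perturbations are small enough for the law to be $s$-Hölder. Under the other, a fraction $f$ of the cells carry a perturbation slightly larger than $n^{-e(s)}$. The priors can share $2m+1$ moments if $f$ is below $n^{-2mu}$. The resulting laws of the sample then have bounded Rényi divergence of any fixed order if $f$ is also below $n^{-a/2+(m+1)v}$. Efficiency under the first prior forces the set to stay near the unperturbed oracle under the second, so the cells with a large negative perturbation are undercovered. Lemma 10 shows that the best such construction has exponent exactly $V(s,a)$.

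### 4.2 Example: rate-optimal procedures

Take $e(s)=s/(2s+d)$. The three regimes of (2) are then $\beta=1$, $1/2<\beta<1$ and $\beta<1/2$.

**Proposition 5.** *For this profile and $1/2<\beta<1$,*
$$
\kappa(\beta)=\inf_{m\ge0}\ \inf_{\beta<s\le1}\ \frac d{2s+d}\max\left\{\frac{2ms}{(2m+1)d+4ms},\ \frac{1-(2m+1)(s/\beta-1)}2\right\}. \tag{7}
$$
*When $d=1$, this reduces to*
$$
\kappa(\beta)=\min_{m\ge0}\max\left\{\frac{2m}{18m+3},\ \frac{2m+2-(2m+1)/\beta}6\right\}. \tag{8}
$$

The first pieces of (8) are as follows.

| $\beta$ | $(\frac12,\frac7{10}]$ | $[\frac7{10},\frac78]$ | $[\frac78,\frac{39}{44}]$ | $[\frac{39}{44},\frac{13}{14}]$ |
|---|---|---|---|---|
| $\kappa(\beta)$ | $\frac{2-1/\beta}6$ | $\frac2{21}$ | $\frac{4-3/\beta}6$ | $\frac4{39}$ |

The plateaus accumulate at height $1/9$ as $\beta\uparrow1$, whereas $\kappa(1)=\infty$. Hence a procedure that is rate-optimal at all smoothness levels can be conditionally valid over Lipschitz laws, but over no rougher Hölder class.

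These results determine exponents. The logarithmic factors are not optimized, and the procedure is very conservative at practical sample sizes. Smoothness above one and non-smooth design densities are not treated.

## Appendix A. Proofs for the Adaptive Tolerance Guarantee

### A.1 Calibration and validation events

Write $F_Q$ for the CDF of $Y$ given $X\in Q$.

**Lemma 6.** *For every $P$, there is an event $\Omega^{\rm cal}$ of probability at least $1-4n^{-3}$ on which the following holds. Whenever $j\in\mathcal J$ and $\widehat q_j$ is finite on $Q\in\mathcal Q_j$, we have $F_Q(\widehat q_j)\ge1-\alpha+\sigma_j$. If $F_Q$ is continuous, then also $F_Q(\widehat q_j)\le1-\alpha+3\sigma_j$.*

*Proof.* Conditionally on which covariates fall in $Q$, their responses are i.i.d. with CDF $F_Q$. By the Dvoretzky–Kiefer–Wolfowitz inequality [17], their empirical CDF satisfies $\|\widehat F_Q-F_Q\|_\infty\le\sigma_j$ except with probability at most $2\exp(-2n_Q\sigma_j^2)$. This is at most $2n^{-4}$ when the threshold is finite. There are at most $2n$ pairs $(j,Q)$, so a union bound defines the event.

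The lower bound follows from $\widehat F_Q(\widehat q_j)\ge1-\alpha+2\sigma_j$. For the upper bound, use $\widehat F_Q(y)<1-\alpha+2\sigma_j$ for $y<\widehat q_j$, and let $y\uparrow\widehat q_j$. ∎

Now let $P\in\mathcal P(\beta,L)$. Define the realized coverage surplus
$$
g_j(x):=p(x)\{F(\widehat q_j(x)\mid x)-(1-\alpha)\}.
$$
Given the sample, the level-$j$ set has coverage at least $1-\alpha$ on $A$ exactly when $\int_Ag_j\ge0$.

Let $\Pi_l$ denote Lebesgue averaging over the cubes of $\mathcal Q_l$, and let $D_l:=\Pi_l-\Pi_{l-1}$. On $Q\in\mathcal Q_j$,
$$
\Pi_jg_j=2^{jd}P_X(Q)\{F_Q(\widehat q_j)-(1-\alpha)\},\qquad 1/L\le2^{jd}P_X(Q)\le L. \tag{9}
$$
The threshold is constant on each such cube, so $g_j$ is $\beta$-Hölder there with constant $L^2$. Therefore
$$
\|g_j-\Pi_lg_j\|_\infty\le L^22^{-l\beta}\quad(l\ge j),\qquad
\|D_lg_j\|_\infty\le2L^22^{-l\beta}\quad(l>j). \tag{10}
$$
Given the calibration fold, the mean $\vartheta_Q$ of $\xi_Q$ is the value of $D_lg_j$ on $Q\in\mathcal Q_l$. Each block $U$-statistic thus has mean $\|D_lg_j\|_{2m}^{2m}$.

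**Lemma 7.** *Let $P\in\mathcal P(\beta,L)$. For large $n$, there is an event $\Omega^{\rm val}$ of probability at least $1-n^{-2}$ on which, for all $j,l,Q,m$ in Step 2:*

1. *$|\widehat\vartheta_Q-\vartheta_Q|\le\lambda\varepsilon_l$;*
2. *if $\|D_lg_j\|_\infty\le3\lambda\varepsilon_l$, then $\bigl|\widehat T_{l,m}-\|D_lg_j\|_{2m}^{2m}\bigr|\le\lambda^{4m}2^{-ld/2}\varepsilon_l^{2m}$.*

*Proof.* Condition on the calibration fold, and put $N=2^{ld}$ and $r=2m$. The first factor of $\xi_Q$ has squared Lebesgue norm $N(1-2^{-d})$, so $\mathbb E\xi_Q^2\le LN$. Since $n/n_0=O(\log n)$, twice the standard deviation of a block mean is at most $\lambda\varepsilon_l$.

Integrating out all but $c\ge1$ arguments of the kernel gives
$$
\Phi_c=N^{-1}\sum_Q\vartheta_Q^{r-c}\prod_{i\le c}\xi_Q(X_i,Y_i).
$$
At most $2^d$ summands are nonzero, because $\xi_Q(X_1,Y_1)\ne0$ requires $X_1\in Q^+$. By the Cauchy–Schwarz inequality,
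$$
\mathbb E\Phi_c^2\le2^dN^{-1}\|D_lg_j\|_\infty^{2(r-c)}(LN)^c.
$$
Two kernel evaluations sharing exactly $c$ observations have covariance $\operatorname{Var}\Phi_c$ [9]. Two independent uniform $r$-subsets of a block share exactly $c$ elements with probability at most $\binom rc(r/n_0)^c$. The variance of a block $U$-statistic is therefore at most
$$
2^dN^{-1}\bigl(\|D_lg_j\|_\infty^2+rLN/n_0\bigr)^r.
$$
For large $n$, $rLN/n_0\le\lambda^2\varepsilon_l^2$ for all $r\le2M$. Under the condition in part 2, twice the standard deviation is then at most
$$
2^{1+d/2}N^{-1/2}(10\lambda^2\varepsilon_l^2)^m\le\lambda^{4m}N^{-1/2}\varepsilon_l^{2m}.
$$

By Chebyshev's inequality, each block statistic is within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $\exp(-B/8)\le n^{-5}$. There are $O(n^2\log n)$ medians, and a union bound completes the proof. ∎

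By Lemma 7 and (6), on $\Omega^{\rm val}$ every accepted level $j$ satisfies
$$
\|D_lg_j\|_\infty\le3\lambda\varepsilon_l,\qquad
\|D_lg_j\|_{2m}^{2m}\le2\lambda^{4m}b_{l,m} \tag{11}
$$
for all $l>j$ with $2^{ld}\le n^2$ and all $1\le m\le M$.

### A.2 Proof of Theorem 1

*Step 1: marginal validity.* We may assume $n\ge3$, so that $\sigma_j\ge n^{-1/2}$. If $\alpha\le2n^{-1/2}$, all thresholds are infinite. Otherwise, on $\Omega^{\rm cal}$, every candidate set, including $\mathbb R$, has coverage at least $1-\alpha+n^{-1/2}$. Whichever candidate is selected, the marginal coverage is at least $1-\alpha+n^{-1/2}-4n^{-3}\ge1-\alpha$.

*Step 2: the target level is accepted.* Let $P\in\mathcal P(s,L)$, and let $k$ be the smallest level with $\varepsilon_k\ge n^{-e(s)}$. Then $\varepsilon_k\le2^{d/2}n^{-e(s)}$. For large $n$, we have $k\in\mathcal J$ and $s_k\le s$. For $l>k$, (10) and (5) give
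$$
\|D_lg_k\|_\infty\le\lambda2^{-ls_k}\le\lambda\varepsilon_l.
$$
On $\Omega^{\rm val}$, both inequalities in (6) follow. Hence $\hat\jmath\le k$.

*Step 3: finite thresholds.* A cube of level $j\le k$ has expected calibration count at least $1/(2L\varepsilon_j^2)$, which grows polynomially in $n$. By Chernoff's bound, with probability at least $1-n^{-2}$ all these counts are at least half their expectations. For large $n$ we then have $n_Q\sigma_j^2\ge\lambda^8/(4L)\ge2\log n$ and $2\sigma_j<\alpha$. All thresholds at these levels are therefore finite.

*Step 4: conclusion.* Intersect this event with $\Omega^{\rm cal}\cap\Omega^{\rm val}$. By Lemma 6, (9), (10), (11) and (5),
$$
\|g_{\hat\jmath}\|_\infty\le3L\sigma_{\hat\jmath}+\sum_{\hat\jmath<l\le k}3\lambda\varepsilon_l+L^22^{-ks}\le C\lambda^4\varepsilon_k.
$$
The returned set and the oracle are nested, and the oracle has conditional coverage exactly $1-\alpha$. Given the sample, their symmetric difference thus has probability $\int|g_{\hat\jmath}|$. The complement of the three events adds at most $3n^{-2}$ to $R_n(P)$. ∎

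### A.3 Proof of Theorem 2

Write $\kappa=\kappa(\beta)$. If $\kappa=0$, the claims follow from Step 1 of the preceding proof, so assume $\kappa>0$. Work on $\Omega^{\rm cal}\cap\Omega^{\rm val}$, which has probability at least $1-2n^{-2}$. Let $g$ be the surplus of the returned set. We show that
$$
\int_Ag\ge\frac{|A|}{4L\sqrt n}\qquad\text{whenever }P_X(A)\ge n^{-\kappa}. \tag{12}
$$
If no level is accepted, or if $2\sigma_{\hat\jmath}\ge\alpha$, then $g=\alpha p$ and (12) holds for large $n$. Otherwise put $j=\hat\jmath$. Lemma 6 and (9) give $\Pi_jg\ge\sigma_j/L$, also on cubes with an infinite threshold.

*Step 1: the relevant scales.* Let $l_\star$ be the smallest $l\ge j$ with $2^{-(l+1)\beta}\le\varepsilon_j$. By (10), $\|g-\Pi_{l_\star}g\|_\infty\le2L^2\varepsilon_j\le\sigma_j/(4L)$ for large $n$. Hence
$$
g\ge\frac{3\sigma_j}{4L}-\sum_{j<l\le l_\star}|D_lg|. \tag{13}
$$
For $j<l\le l_\star$, define $a$ by $n^a=2^{ld}$. The inequalities $l>j$ and $2^{-l\beta}>\varepsilon_j$ say exactly that $(s_j,a)$ is $\beta$-admissible.

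If $\kappa=\infty$, the sum in (13) is therefore empty, and (12) follows. Otherwise $V(s_j,a)\ge\kappa>0$, and Lemma 10(ii) gives $a<2$ and $\kappa\le1/2$. Thus (11) applies to every term of the sum, and there are at most $3\log n$ terms.

*Step 2: choice of the moment.* Put $\tau:=\sigma_j/(12L\log n)$, so that $\tau\ge\lambda^3\varepsilon_j$ for large $n$. With $u,v$ as in (3), the bound (11) gives
$$
\int(D_lg/\tau)^{2m}\le2\lambda^{-2m}\bigl(n^{-2mu}+n^{-a/2+mv}\bigr),\qquad1\le m\le M.
$$
Let $m'$ attain the maximum in (4). It is at least one, because $V(s_j,a)>0$. Take $m_l:=\min\{m',M\}$.

If $m'\le M$, the right-hand side at $m_l$ is at most $4\lambda^{-2}n^{-\kappa}$. If $m'>M$, then $a/2-Mv>a/2-m'v>0$, and the right-hand side is at most $4\lambda^{-2M}\le4\lambda^{-2}n^{-1/2}$. In both cases,
$$
\int(D_lg/\tau)^{2m_l}\le4\lambda^{-2}n^{-\kappa}.
$$

*Step 3: integration over the subgroup.* Insert $|D_lg|\le\tau+\tau(D_lg/\tau)^{2m_l}$ into (13), and use $3\tau\log n=\sigma_j/(4L)$. This yields
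$$
\int_Ag\ge\frac{\sigma_j}{2L}\bigl(|A|-2\lambda^{-2}n^{-\kappa}\bigr).
$$
Since $|A|\ge n^{-\kappa}/L$ and $\sigma_j\ge n^{-1/2}$, this proves (12) once $\lambda^2\ge4L$. The event does not depend on $A$, so the simultaneous assertion follows.

Finally, $g\ge-L$ always. For non-null $A$ as in (12) and large $n$,
$$
\mathbb E\int_Ag\ge|A|\left\{\frac{1-2n^{-2}}{4L\sqrt n}-\frac{2L}{n^2}\right\}>0,
$$
which gives (1). ∎

## Appendix B. Proofs for the Lower Bound

### B.1 Priors and likelihood ratios

Put $K_m:=(4m+2)(2m)^{2m}$, with $0^0=1$.

**Lemma 8.** *Let $m\ge0$, $0<z<t$ and $0<f\le K_m^{-1}(z/t)^{2m}$. There are finitely supported probability measures $\nu_0$ on $[-z,z]$ and $\nu_1$ on $[-t,t]$ with $\nu_0\{0\}\ge1/2$ and $\nu_1\{t\}=\nu_1\{-t\}=f/2$, such that $\omega:=\nu_1-\nu_0$ satisfies*
$$
\int\theta^i\,d\omega=0\quad(i\le2m+1),\qquad
\Bigl|\int\theta^i\,d\omega\Bigr|\le K_mft^i\quad(i\ge2m+2).
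$$
*For $m=0$, $\nu_1$ is supported on $\{-t,0,t\}$.*

*Proof.* Take the nodes $z_k=kz/m$ for $|k|\le m$, or the single node $0$ if $m=0$. Let $\ell_k$ be their Lagrange polynomials, and put $c_k:=\{\ell_k(t)+\ell_k(-t)\}/2$. Then $c_k=c_{-k}$ and $|c_k|\le(2mt/z)^{2m}$.

Let $\nu_0$ be the equal mixture of the point mass at zero and the uniform law on the nodes. Let $\omega$ give mass $f/2$ to each of $\pm t$ and mass $-fc_k$ to $z_k$. Since $f|c_k|\le1/(4m+2)$, the measure $\nu_1=\nu_0+\omega$ is nonnegative.

Interpolation shows that $\omega$ annihilates polynomials of degree at most $2m$, and symmetry handles degree $2m+1$. For $i\ge2m+2$, the $i$-th moment has absolute value at most $f\{t^i+(K_m/2)(t/z)^{2m}z^i\}\le K_mft^i$. ∎

Divide $[0,1]^d$ into $N=h^{-d}$ cubes of side $h$, and let $Q(x)$ be the cube containing $x$. Put
$$
\psi(x):=\min\{1,\ 4\operatorname{dist}_\infty(x,\partial Q(x))/h\}.
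$$
This function equals one on the concentric cube of side $h/2$, which we call the core. For $\theta=(\theta_Q)$ with $\|\theta\|_\infty\le1/2$, let $P_\theta$ have density $1+\theta_{Q(x)}\phi(x,y)$ on $[0,1]^{d+1}$, where $\phi(x,y):=\psi(x)(1-2y)$. Then $X$ is uniform and
$$
F(y\mid x)=y+\theta_{Q(x)}\psi(x)\,y(1-y),\qquad0\le y\le1. \tag{14}
$$
The increments of $\theta_{Q(x)}\psi(x)$ are at most $\|\theta\|_\infty\min\{2,4\|x-x'\|_\infty/h\}$. Consequently, for every $\gamma\in(0,1]$,
$$
\|\theta\|_\infty\le h^\gamma\quad\Longrightarrow\quad P_\theta\in\mathcal P(\gamma,1). \tag{15}
$$

Draw a Poisson$(2n)$ number of observations from $P_\theta$, so that each cube receives $\mu:=2n/N$ on average. For $i=0,1$, let $\mathbb M_i$ be the law of this sample when the $\theta_Q$ are i.i.d. from $\nu_i$. Let $\mathbb M_1^Q$ be its law under $\nu_1$, conditionally on $\theta_Q=-t$.

**Lemma 9.** *Suppose $0<z<t\le\frac12\min\{1,\mu^{-1/2}\}$ and*
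$$
0<f\le\min\bigl\{K_m^{-1}(z/t)^{2m},\ N^{-1/2}(\mu t^2)^{-(m+1)}\bigr\}. \tag{16}
$$
*For every even $r\ge2$, and for $\mathbb M$ equal to $\mathbb M_1$ or to any $\mathbb M_1^Q$,*
$$
\mathbb E_{\mathbb M_0}(d\mathbb M/d\mathbb M_0)^r\le C(m,r).
$$

*Proof.* The observations in different cubes are independent under each of these laws. Consider one cube, and let $\mathbb E_*$ denote expectation under $\theta=0$. The likelihood ratio of a parameter value $\theta$ is $\Lambda(\theta)=\prod_i\{1+\theta\phi(X_i,Y_i)\}$, the product running over the observations in the cube. Put
$$
H_i:=\int\Lambda\,d\nu_i,\qquad \Delta:=H_1-H_0.
$$
Then $\mathbb E_*\Delta=0$, and $H_0\ge1/2$ because of the atom at zero.

*Step 1: moments of $\Delta$.* Let $\bar\phi_i$ be the mean of $\phi^i$ under the uniform law on the cube times $[0,1]$. Then $\bar\phi_1=0$ and $|\bar\phi_i|\le1$. For $2\le k\le r$, the Poisson generating function gives
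$$
\mathbb E_*\prod_{b=1}^k\Lambda(\theta_b)=\exp G,\qquad
G:=\mu\sum_{S\subseteq\{1,\dots,k\},\ |S|\ge2}\bar\phi_{|S|}\prod_{b\in S}\theta_b. \tag{17}
$$
Hence $\mathbb E_*\Delta^k=\int\exp G\,d\omega^{\otimes k}$. The polynomial $G$ is affine in $\theta_1$, so $G^i$ integrates to zero for $i\le2m+1$. We may therefore replace $\exp G$ by $\sum_{i\ge2m+2}G^i/i!$.

Put $\rho:=\min\{1,\mu^{-1/2}\}$. On the complex polydisc of radius $\rho$ we have $|G|\le2^k\mu\rho^2$, where $\mu\rho^2\le1$. The remainder series is thus bounded there by $C(\mu\rho^2)^{2m+2}$. By Cauchy's estimate, its coefficient of $\theta_1^{i_1}\cdots\theta_k^{i_k}$ is at most this bound times $\rho^{-i_1-\dots-i_k}$. Integrating term by term and using Lemma 8,
$$
|\mathbb E_*\Delta^k|\le C(\mu\rho^2)^{2m+2}\Bigl\{K_mf\sum_{i\ge2m+2}(t/\rho)^i\Bigr\}^k\le Cf^2(\mu t^2)^{2m+2}\le C/N.
$$
The second inequality uses $t/\rho\le1/2$, $f\le1$ and $k\ge2$. The third uses (16).

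*Step 2: product over cubes.* Expand $(1+\Delta/H_0)^r$, and use $|\Delta|^k\le\Delta^2+\Delta^r$ for $2\le k\le r$. This gives
$$
\mathbb E_*[H_0(H_1/H_0)^r]\le1+3^r\,\mathbb E_*(\Delta^2+\Delta^r)\le1+C/N.
$$
A product of at most $N$ such factors is bounded. Under $\mathbb M_1^Q$, one factor is replaced by $\mathbb E_*[\Lambda(-t)^r/H_0^{r-1}]$. By (17), it is at most $2^r\exp(2^r\mu t^2)$, which is also bounded. ∎

### B.2 Proof of Theorem 3

*Step 1: parameters.* Fix a $\beta$-admissible pair $(s,a)$ and an integer $m\ge0$. Fix $\eta>0$ with $\eta<v/2$ and $\eta<e(s)-a\beta/d$. Set
$$
h:=1/\lceil n^{a/d}\rceil,\qquad z:=h^s,\qquad t:=n^{-e(s)+\eta}.
$$
For large $n$, we have $z\le n^{-e(s)}<t\le h^\beta$. Moreover $z/t\asymp n^{-u-\eta}$ and $\mu t^2\asymp n^{-v+2\eta}\to0$, so Lemma 9 applies to any $f$ satisfying (16). By (15), the prior $\nu_0$ produces laws in $\mathcal P(s,1)$, and $\nu_1$ produces laws in $\mathcal P(\beta,1)$.

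*Step 2: transfer of efficiency.* Let $W(x)\in[0,1]$ be the length of $(\widehat C_n(x)\triangle[0,1-\alpha])\cap[0,1]$. Let $w_\theta(x)$ be its expectation under $n$ observations from $P_\theta$. The conditional density lies in $[1/2,3/2]$, and (14) gives $|q_{P_\theta}(x)-(1-\alpha)|\le\|\theta\|_\infty/4$. Therefore, uniformly over $\|\theta\|_\infty\le z$,
$$
\int w_\theta\le2R_n(P_\theta)+z/4\le n^{-e(s)+o(1)}. \tag{18}
$$
For every $\theta$, the conditional coverage $c_\theta(x)$, averaged over the sample, satisfies
$$
c_\theta(x)-(1-\alpha)\le\alpha(1-\alpha)\theta_{Q(x)}\psi(x)+\tfrac32w_\theta(x). \tag{19}
$$

Apply the procedure to the first $n$ points of the Poisson sample, and set $W=0$ if there are fewer. This multiplies $w_\theta$ by a factor that does not depend on $\theta$ and tends to one.

Take an even $r\ge1/\eta$. Since $0\le W\le1$, Hölder's inequality and Lemma 9 give
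$$
\mathbb E_{\mathbb M}W(x)\le C\{\mathbb E_{\mathbb M_0}W(x)\}^{1-1/r}
$$
for $\mathbb M=\mathbb M_1$ and for $\mathbb M=\mathbb M_1^{Q(x)}$. Integrate in $x$, and use Jensen's inequality, (18) and $e(s)/r\le\eta/3$. With $\mathbb E_1$ denoting expectation over $\theta\sim\nu_1^{\otimes N}$, we obtain for large $n$
$$
\int\mathbb E_1[w_\theta(x)]\,dx\le tn^{-\eta/2},\qquad
\int\mathbb E_1[w_\theta(x)\mid\theta_{Q(x)}=-t]\,dx\le tn^{-\eta/2}. \tag{20}
$$

*Step 3: an undercovered subgroup.* Let $A_\theta$ be the union of the cores of the cubes with $\theta_Q=-t$. Then $\mathbb E_1|A_\theta|=2^{-d-1}f$, and (20) gives $\mathbb E_1\int_{A_\theta}w_\theta\le ftn^{-\eta/2}/2$. For large $n$, the quantity
$$
\Gamma(\theta):=\alpha(1-\alpha)t|A_\theta|-\tfrac32\int_{A_\theta}w_\theta
$$
thus has expectation at least $\alpha(1-\alpha)2^{-d-2}ft$. Choose $\theta$ in the support of the prior at which $\Gamma$ is at least this value. Then $|A_\theta|\ge2^{-d-2}f$, and (19) shows that $A_\theta$ is undercovered. Hence $\delta_n(P_\theta)\ge2^{-d-2}f$.

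Choose $m$ to attain the minimum in Lemma 10(i), and take equality in (16). Then
$$
f\asymp\min\bigl\{n^{-2m(u+\eta)},\ n^{-a/2+(m+1)(v-2\eta)}\bigr\}\ge n^{-V(s,a)-2(m+1)\eta}.
$$
Letting $\eta\downarrow0$, and then taking the infimum over admissible pairs, proves the first assertion.

*Step 4: tolerance tending to one.* Suppose $e(1)>2\beta/(4\beta+d)$. Take $s=1$, $m=0$ and $2-4e(1)<a<d\,e(1)/\beta$. This pair is admissible and has $v>a/2$. For small $\eta$ and large $n$, the choice $f=1/\log n$ satisfies (16).

By (20) and Markov's inequality, $\int w_\theta\le tn^{-\eta/4}$ with prior probability tending to one. Since $Nf\to\infty$, the fractions of cubes with $\theta_Q=t$ and with $\theta_Q=-t$ both lie in $[f/4,f]$ with probability tending to one. Fix $\theta$ with all these properties, and let $A$ be the union of the cubes with $\theta_Q\le0$. Then $|A|\ge1-f$, and (19) gives
$$
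\int_A\{c_\theta-(1-\alpha)\}\le-\alpha(1-\alpha)2^{-d-2}ft+\tfrac32tn^{-\eta/4}<0
$$
for large $n$. Thus $\delta_n(P_\theta)\ge1-1/\log n$. ∎

## Appendix C. Deterministic Properties of the Exponent

**Lemma 10.** *Suppose A1 holds. For every $\beta$-admissible pair:*

*(i) $V(s,a)=\min_{m\ge0}\max\{2mu,\ a/2-(m+1)v\}$;*

*(ii) $0\le V(s,a)\le(1-2e(s)-a/2)_+\le1/2$.*

*Moreover, $\kappa(\beta)=\infty$ if and only if $e(1)\le\beta/(2\beta+d)$, and $\kappa(\beta)>0$ if and only if $e(1)<2\beta/(4\beta+d)$.*

*Proof.* The sequence $I_m:=2mu$ increases and $J_m:=a/2-mv$ decreases. Let $k$ be the largest index with $I_k\le J_k$. Then $V=\max\{I_k,J_{k+1}\}$. For $m<k$ we have $J_{m+1}\ge J_k\ge V$, and for $m>k$ we have $I_m\ge I_{k+1}\ge V$. This proves (i). Taking $m=0$ in (i), and using $a>1-2e(s)$, gives (ii).

An admissible pair exists exactly when $e(1)>\beta/(2\beta+d)$, which characterizes $\kappa(\beta)=\infty$.

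For positivity, put $c:=1-e(1)\{2+d/(2\beta)\}$, so that $c>0$ is the stated condition. If $c\le0$, take $s=1$ and let $a\uparrow d\,e(1)/\beta$ in (ii). This gives $\kappa(\beta)=0$.

If $c>0$, every admissible pair has $s>\beta$, $a>1/3$, $u\ge\beta v/d$ and $J_1\ge c$. When $v\ge a/8$, take $m=1$ in (4). When $v<a/8$, take $m=\lfloor a/(4v)\rfloor$, so that $a/8\le mv\le a/4$. In both cases $V\ge\min\{c,\beta/(12d)\}$. ∎

*Proof of Proposition 5.* Write $a=(1+\zeta)d/(2s+d)$. Admissibility becomes $0<\zeta<s/\beta-1$, and Lemma 10(i) reads
$$
V=\frac1{2s+d}\min_{m\ge0}\max\Bigl\{2ms\zeta,\ \frac d2\bigl(1-(2m+1)\zeta\bigr)\Bigr\}.
$$
The first entry is nondecreasing in $\zeta$ and the second is decreasing. They meet at $\zeta=d/\{(2m+1)d+4ms\}$. The infimum of their maximum over $0<\zeta<s/\beta-1$ is therefore the larger of their common value and the second entry at the right endpoint. This is (7).

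Now let $d=1$, and include the factor $1/(2s+1)$ in both entries of (7). The first entry vanishes for $m=0$. For $m\ge1$, its reciprocal is $4s+(2m+1)/(2ms)$ plus a constant. This function is convex and is larger at $s=1$ than at $s=1/2$, so the first entry is minimized over $[1/2,1]$ at $s=1$. The positive part of the second entry is nonincreasing in $s$. Thus $s=1$ is optimal, which gives (8). ∎

## References

[1] R. F. Barber, E. J. Candès, A. Ramdas and R. J. Tibshirani. The limits of distribution-free conditional predictive inference. *Inf. Inference* 10, 2021.

[2] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 1996.

[3] A. D. Bull and R. Nickl. Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields* 156, 2013.

[4] T. T. Cai, M. Low and Z. Ma. Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* 109, 2014.

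[5] A. Carpentier. Testing the regularity of a smooth signal. *Bernoulli* 21, 2015.

[6] A. Conrad, R. Isaev, D. Belomestny, E. Moulines and S. Samsonov. Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206, 2026.

[7] I. Gibbs, J. J. Cherian and E. J. Candès. Conformal prediction with conditional guarantees. *J. R. Stat. Soc. B* 87, 2025.

[8] L. Guan. Localized conformal prediction: a generalized inference framework for conformal prediction. *Biometrika* 110, 2023.

[9] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.

[10] R. Hore and R. F. Barber. Conformal prediction with local weights: randomization enables robust guarantees. *J. R. Stat. Soc. B* 87, 2025.

[11] E. Joly and G. Lugosi. Robust estimation of U-statistics. *Stochastic Process. Appl.* 126, 2016.

[12] L. Kania, T. Manole, L. Wasserman and S. Balakrishnan. Testing imprecise hypotheses. Preprint, 2025.

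[13] J. Lei and L. Wasserman. Distribution-free prediction bands for non-parametric regression. *J. R. Stat. Soc. B* 76, 2014.

[14] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1991.

[15] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[16] M. G. Low. On nonparametric confidence intervals. *Ann. Statist.* 25, 1997.

[17] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.

[18] Y. Min, L. Peng and C. Zou. A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602, 2026.

[19] I. Ohn. Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909, 2026.

[20] J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *Ann. Statist.* 34, 2006.

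[21] V. Vovk. Conditional validity of inductive conformal predictors. *Asian Conference on Machine Learning*, 2012.
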